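# Not All Users Need to Be Sampled: Shared-Encoder Contrastive Learning in Fixed Dimension, with Polynomial Dependence on the Temperature

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The user-aware contrastive loss of UCLR gives each of $n$ users a temperature in $[\tau_0,\tau_\infty]\subset(0,1]$. Its guarantee of $O(n/(B^2\epsilon^4))$ iterations at batch size $B$ assumes unbiased mini-batch gradients and hides constants exponential in $1/\tau_0$. We remove that assumption and both dependences by using a feature of the UCLR architecture: its two streams share an encoder, so an unmasked user appears unchanged as a negative.

Suppose the normalized encoder has bounded first and second derivatives, its output dimension $m\ge3$ is fixed, and users are left unmasked with a fixed positive probability. For any fixed vector of temperatures and all $n$ above an explicit threshold, we find $\epsilon$-stationary encoder weights in $\tilde O(\epsilon^{-2})$ iterations, using
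$$\tilde O\big(\epsilon^{-3}+\max\{\tau_0,\epsilon^2\}^{-(m-1)/2}\,\epsilon^{-2}\big)$$
uniformly sampled users. The hidden factors depend on neither $n$ nor $\tau_0$, but are exponential in $m$. We also prove lower bounds. Without masking, with a common temperature, $m\ge4$ and $n$ large, the worst-case complexity is $\epsilon^{-(m-1)+o(1)}$. With unrelated streams and a low temperature, $\Omega(n)$ users must be examined.

## KEYWORDS

Contrastive learning, in-batch negatives, temperature, variance reduction

## 1 INTRODUCTION

Contrastive learning compares each anchor with a population of negatives through a softmax. UCLR [1] applies it to the users of a recommender system, with one temperature per user. Its Theorem 1 states that $O(n/(B^2\epsilon^4))$ iterations with batches of $B$ users reach an $\epsilon$-stationary point.

This guarantee has three weaknesses.

1. It assumes that the in-batch gradient is unbiased, which is false in general. At $B=2$, the estimator averages over negatives uniformly, whereas the true gradient uses softmax weights.
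2. The bound is linear in $n$.
3. Its constants involve the reciprocal of a mean of exponentials, which can be as large as $e^{2/\tau_0}$. The experiments of [1] use $\tau_0=10^{-5}$.

Other methods repair the first weakness, and some also repair the second. We know of none that repairs all three. This suggests a question: *can the cost be independent of the number of users without being exponential in the inverse temperature?*

For unrelated streams the answer is no, because one rare negative can control the softmax of every anchor. In UCLR, however, the anchors are themselves negatives. Anchors close to a given negative are also close to one another, so they compete with it for softmax weight. In fixed dimension this limits the influence of every negative, at all temperatures simultaneously.

Our contributions are the following.

- For a shared encoder, we show that an in-batch loss has smoothness $\tilde O(1)$ and gradient variance $\tilde O(1/B)$, whatever the temperatures. We also bound its bias, which replaces the unbiasedness assumption.
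- In fixed dimension, we give an algorithm whose sample complexity is independent of $n$ and polynomial in $1/\tau_0$. For large $n$, its $\epsilon^{-3}$ term does not involve $\tau_0$ at all (Theorem 1).
- We prove that the exponent of the temperature in our bound cannot be lowered (Theorem 2), and that the link between the two streams cannot be dropped (Proposition 1).

## 2 RELATED WORK

We review the known rates and then the sources of our techniques.

### 2.1 Optimization of Contrastive Losses

SogCLR [2] and its version with individual temperatures [3] track one normalizer per anchor, following the compositional framework of [4]. Their sample complexity is $O(n\epsilon^{-4})$. The MSVR estimator [5] improves this to $O(n\epsilon^{-3})$, or to $O(n^{3/2}\epsilon^{-2})$ with periodic full passes. Multilevel Monte Carlo gradients [6, 7] remove the factor $n$ and, with variance reduction, reach order $\epsilon^{-3}$ [7]. That order is optimal for ordinary stochastic optimization [8]. EMC$^2$ [9] samples negatives with a Markov chain.

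These results allow more general scores than ours. When applied to a softmax, their worst-case constants are exponential in $1/\tau_0$. Such a factor also appears in a recent analysis of the error caused by finitely many negatives [10].

### 2.2 Nonparametric Estimation and Variance Reduction

Wang and Isola [11] relate the contrastive denominator to a kernel estimate of entropy. We borrow two tools from that area: Stone's cone argument [12] and the covering bound for inverse ball masses [13]. Combining the cone argument with the Efron–Stein inequality is standard for nearest-neighbor entropy estimators [14]. Our algorithm combines recursive gradient estimators [15] with multilevel telescoping [6, 7, 16]. Our lower bound adapts the moment-matching method for distribution functionals [17].

What we add is control of the gradient and Hessian of the contrastive loss, uniformly over individual temperatures, and the complexity bounds that follow from it.

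## 3 METHODOLOGY

We define the objective, introduce the in-batch loss, and state the algorithm with its guarantee.

### 3.1 Problem Formulation

Let $\mathcal W\subset\mathbb R^d$ be nonempty, closed and convex. User $i\in[n]$ has a normalized representation $x_i(w)\in\mathbb S^{m-1}$ and a masked representation $\tilde x_i(w)\in\mathbb S^{m-1}$, where $m\ge3$. In [1], $\tilde x_i$ encodes the zero vector; here it may be arbitrary.

**Assumption 1** (*Shared Encoder*). The second stream outputs $y_i=x_i$ with probability $p>0$ and $y_i=\tilde x_i$ otherwise, independently for each draw.

**Assumption 2** (*Smooth Encoder*). All $x_i,\tilde x_i$ are $C^2$ near $\mathcal W$. On $\mathcal W$, their first and second derivatives have operator norm at most 1.

Bounds $G$ and $G^2$ on the derivatives reduce to this case by rescaling $w$ and replacing $\epsilon$ by $\epsilon/G$.

For $\boldsymbol\tau\in[\tau_0,\tau_\infty]^n$, with $0<\tau_0\le\tau_\infty\le1$, the objective is
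$$F(w,\boldsymbol\tau)=\frac1n\sum_{i=1}^n\Big[\tau_i\log\mathbb E_{k\ne i}\,e^{\langle x_i,y_k\rangle/\tau_i}-\mathbb E\langle x_i,y_i\rangle+\rho\tau_i\Big].\tag{1}$$
Here $k$ is uniform over the other users. The analysis in [1] leaves the mask implicit; we average over it, as [2, 3] do for augmentations. The choice $\rho=0$ gives the objective analyzed in [1]. The choice $\rho=\log(n-1)$ gives the normalization of its training loss, and a general $\rho>0$ gives the regularizer of [3].

With $N_{\mathcal W}$ denoting the normal cone, we measure stationarity by
$$\operatorname{res}(w)=\operatorname{dist}\big(0,\nabla_wF(w,\boldsymbol\tau)+N_{\mathcal W}(w)\big).$$
A *query* $(w,i)$ returns $x_i(w)$, $\tilde x_i(w)$ and their Jacobians. A *sample* is a uniformly drawn user together with a fresh mask.

Constants, including those in $\lesssim$, depend only on $m$ and $p$ unless stated otherwise. The notation $\tilde O$ also hides powers of $\ell=\log(e/\epsilon)$.

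### 3.2 In-Batch Loss

Draw $B$ independent samples, indexed by $a$ or $c$, and let $\tau_a$ be the temperature of the user in sample $a$. Define
$$K_{ac}=e^{-\|x_a-y_c\|^2/(2\tau_a)},\qquad f_B(w)=\frac1B\sum_{a=1}^B\Big[\tau_a\log\Big(1+\sum_{c\ne a}K_{ac}\Big)-\langle x_a,y_a\rangle\Big],\tag{2}$$
and put $F_B=\mathbb Ef_B$.

Up to terms independent of $w$, the only change from the usual in-batch loss is the added 1, which counts the anchor as its own negative. This change makes $f_B$ smooth at every temperature.

### 3.3 Algorithm Procedure

Set $\bar\tau=\max\{\tau_0,\epsilon^2\}$ and $\Delta=\tau_\infty+(1-p)+\epsilon^2\le3$. Define
$$B_*=\big\lceil C_1\ell^m\bar\tau^{\,1-m/2}/\epsilon\big\rceil,\qquad b=\big\lceil\max\{\bar\tau^{-(m-1)/2},1/\epsilon\}\big\rceil.$$
Let $B_j=2^jb$, and let $J$ be the first index with $B_J\ge B_*$. Put $\varphi_0=f_{B_0}$ and $\varphi_j=f_{B_j}-f_{B_{j-1}}$ for $j\ge1$, computed on independent batches. The remaining parameters are
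$$R=2^J\lceil b/2^J\rceil,\qquad \eta=\frac{\epsilon}{C_2\ell^{m+2}},\qquad T=\Big\lceil\frac{C_3\ell\Delta}{\eta\epsilon}\Big\rceil.$$
The constants $C_1,C_2,C_3$ are chosen sufficiently large, in that order.

The mean gradient of a high level changes slowly, so large batches are needed only rarely.

---

**Algorithm 1** Multilevel in-batch contrastive learning

1. Start from any $w_0\in\mathcal W$. For $t=0,\dots,T-1$, perform Steps 2 and 3.
2. For each $j=0,\dots,J$:
   - If $R$ divides $t$, set $v_j$ to the average of $\lceil1/(B_j\eta^2)\rceil$ fresh copies of $\nabla\varphi_j(w_t)$.
   - Otherwise, if $2^j$ divides $t$, draw one fresh $\varphi_j$ and add $\nabla\varphi_j(w_t)-\nabla\varphi_j(w_{t-2^j})$ to $v_j$.
3. With $g_t=\sum_jv_j$, choose $w_{t+1}\in\arg\min\{\langle g_t,w\rangle:w\in\mathcal W,\ \|w-w_t\|\le\eta\}$.
4. Return $\hat w$ chosen uniformly from $w_1,\dots,w_T$.

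---

For $\mathcal W=\mathbb R^d$, Step 3 is a normalized gradient step. Each sample costs at most two queries. Apart from the given temperatures, nothing is stored per user.

**THEOREM 1.** *Let Assumptions 1 and 2 hold, let $0<\epsilon\le1/2$, and let $n\ge2B_*$. For every fixed $\boldsymbol\tau\in[\tau_0,\tau_\infty]^n$, Algorithm 1 achieves $\mathbb E\operatorname{res}(\hat w)\le\epsilon$ in $\tilde O(\Delta\epsilon^{-2})$ iterations. It uses*
$$\tilde O\Big(\Delta\big(\epsilon^{-3}+\bar\tau^{-(m-1)/2}\epsilon^{-2}\big)\Big)\tag{3}$$
*samples in total.*

The criterion in [1] is the *joint residual*, which also includes the temperature block. The next result covers that criterion and all values of $n$.

**COROLLARY 1.** *Let Assumptions 1 and 2 hold and let $0<\epsilon\le1/2$.*

*(i) For every $n\ge2$ and every fixed $\boldsymbol\tau$, $\tilde O(\tau_0^{-m/2}\epsilon^{-3})$ queries suffice for $\mathbb E\operatorname{res}(\hat w)\le\epsilon$.*

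*(ii) If $\rho=0$ and every $\tau_i=\tau_\infty$, the joint residual equals $\operatorname{res}(\hat w)$. Thus (i), and Theorem 1 in its range of $n$, hold for the objective and criterion of [1], with $\tau_\infty$ in place of $\tau_0$.*

*(iii) If $0\le\rho\le\log n$, then for any $\boldsymbol\tau$ the joint residual is at most $\operatorname{res}(\hat w)+(\log n+C)/\sqrt n$, for a constant $C$.*

**Remark 1.** The guarantee of [1] amounts to $n/(B\epsilon^4)$ samples. Bound (3) removes $n$, improves the power of $\epsilon$ at fixed temperature, and needs no unbiasedness. Compared with the $n$-free rate of [7], it replaces the factor $e^{\Theta(1/\tau_0)}$ on $\epsilon^{-3}$ by an additive polynomial term. It is $\tilde O(\epsilon^{-(m+1)})$ even as $\tau_0\to0$.

**Remark 2.** The gain concerns fixed $m$; the constants give no useful numerical estimate at the latent dimension 32 used in [1]. Also, Algorithm 1 accepts arbitrary individual temperatures but does not learn them. Parts (ii) and (iii) show that the criterion of [1] does not require learning them when $\rho=0$, or when $n$ is large and $0\le\rho\le\log n$.

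## 4 LOWER BOUNDS

The following bounds apply to all randomized algorithms, including those that choose which users to query.

### 4.1 The Exponent of the Temperature

**THEOREM 2.** *Fix $m\ge3$ and $\delta\in(0,1)$. There is $c=c(m,\delta)>0$ with the following property. Let $p=1$, let all temperatures equal $\tau$, and suppose $\epsilon\le c\sqrt\tau$ and $\tau\log(1/\epsilon)\le c$, with $\epsilon\le1/2$. For all sufficiently large $n$, every algorithm making at most*
$$c\,\frac{\sqrt\tau}{\epsilon}\,\big(\tau\log(1/\epsilon)\big)^{-(1-\delta)(m-1)/2}$$
*queries has $\mathbb E\operatorname{res}(\hat w)>\epsilon$ on some instance satisfying Assumptions 1 and 2.*

**Remark 3.** In this setting $\Delta\le2\bar\tau$. At $\epsilon=c\sqrt\tau$, bound (3) equals $\tilde O(\tau^{-(m-1)/2})$, so Theorem 2 shows that the exponent $(m-1)/2$ in (3) cannot be lowered.

Moreover, for $p=1$ and any common temperature, (3) is $\tilde O(\epsilon^{-3}+\epsilon^{-(m-1)})$. Hence for $m\ge4$, the worst-case complexity over common temperatures and large $n$ is $\epsilon^{-(m-1)+o(1)}$.

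### 4.2 The Role of the Shared Encoder

**PROPOSITION 1.** *Let $p=0$, $m=3$ and $n\ge10$, and let all temperatures equal $\tau\le1/(2\log n)$. Every algorithm making at most $n/4$ queries has $\mathbb E\operatorname{res}(\hat w)\ge3/32$ on some instance satisfying Assumption 2.*

## 5 CONCLUSION

With a shared encoder in fixed dimension, the cost of contrastive learning can be made independent of the number of users and polynomial in the inverse temperature. The worst-case exponent is determined for unmasked training at a common temperature when $m\ge4$. With masking or unequal temperatures, our upper bound is $\tilde O(\epsilon^{-(m+1)})$, and we have no matching lower bound.

## A CONVERGENCE ANALYSIS

### A.1 Notation

Temperatures are fixed throughout, and derivatives are taken in $w$. Write $\Lambda_B=\log(eB)$ and $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$.

For an anchor $x$ with temperature $\tau$ and a negative $y$, put
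$$D=\|x-y\|,\qquad h=\langle x,y\rangle-1=-D^2/2,\qquad K=e^{h/\tau}\in(0,1].$$
Differentiating $-\|x-y\|^2/2$ and using Assumption 2 gives
$$\|\nabla h\|\le2D\le4,\qquad\|\nabla^2h\|\le8.\tag{4}$$
The same bounds hold for the positive term $\langle x_a,y_a\rangle$.

We use the Efron–Stein inequality [18, Theorem 3.1], applied coordinatewise. If a random vector $Y$ is a function of independent variables, and $Y_c$ is any function of all but the $c$-th variable, then $\operatorname{Var}Y\le\sum_c\mathbb E\|Y-Y_c\|^2$.

### A.2 Technical Lemmas

The lemmas hold for $B\ge2$, every $w\in\mathcal W$ and every $\boldsymbol\tau\in[\tau_0,\tau_\infty]^n$.

**LEMMA 1** (*Smoothness*). *For every batch, $\|\nabla^2f_B\|\lesssim\Lambda_B$.*

**LEMMA 2** (*Influence of One Negative*). *Let $\pi_{ac}=K_{ac}/(1+\sum_{c'\ne a}K_{ac'})$. For each $c$, $\mathbb E(\sum_{a\ne c}\pi_{ac})^2\lesssim\Lambda_B^2$.*

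**LEMMA 3** (*Variance*). *For all $w,w'\in\mathcal W$,*
$$\operatorname{Var}\nabla f_B(w)\lesssim\frac{\Lambda_B^2}{B},\qquad\operatorname{Var}\big(\nabla f_B(w)-\nabla f_B(w')\big)\lesssim\frac{\Lambda_B^4}{B}\|w-w'\|^2.$$

**LEMMA 4** (*Gradient Bias*). *If $B\le n$, then*
$$\|\nabla F_B-\nabla F\|\lesssim\sqrt{\Lambda_B}\,\min\{B^{-1/(m-1)},\ \tau_0^{1-m/2}/B\}.$$

**LEMMA 5** (*Slow Corrections*). *If $B\le n$, then*
$$\|\nabla^2F_{2B}-\nabla^2F_B\|\lesssim\Lambda_B\min\{1,\ \tau_0^{-(m-1)/2}/B\}.$$

### A.3 Proof of Theorem 1

**Parameters.** Since $\epsilon^2\le\bar\tau\le1$ and $m\ge3$, we have $b\le B_*\le B_J\le2B_*\le n$. Also,
$$2^J\lesssim\ell^m\sqrt{\bar\tau}/\epsilon\lesssim\ell^mb,\qquad J\lesssim\ell,\qquad\Lambda_{B_J}\lesssim\ell,\qquad\max\{2^J,b\}\le R\lesssim\ell^mb.$$

Write $F_*=F_{B_J}$. Apply Lemma 4, using its second term if $\tau_0\ge\epsilon^2$ and its first term otherwise. For $C_1$ large enough,
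$$\sup_{\mathcal W}\|\nabla F_*-\nabla F\|\le\epsilon/2.\tag{5}$$

**Tracking error.** Let $\Phi_j=\mathbb E\varphi_j$, so that $\sum_j\Phi_j=F_*$. At time $t$, level $j$ was last updated at $t_j=2^j\lfloor t/2^j\rfloor$.

Every batch is fresh. Hence $v_j-\nabla\Phi_j(w_{t_j})$ is a sum of martingale differences: one from the last restart, and at most $R/2^j$ from later updates. Consecutive evaluation points of level $j$ are within distance $2^j\eta$. Lemma 3 therefore gives
$$\mathbb E\|v_j-\nabla\Phi_j(w_{t_j})\|^2\lesssim\ell^2\eta^2+\frac R{2^j}\cdot\frac{\ell^4(2^j\eta)^2}{2^jb}\lesssim\ell^{m+4}\eta^2.$$

For $j\ge1$, Lemma 5 gives $\|\nabla^2\Phi_j\|\lesssim\ell^{m+1}2^{-j}$. When $\tau_0\ge\epsilon^2$, this follows from $b\ge\tau_0^{-(m-1)/2}$. When $\tau_0<\epsilon^2$, it follows from $2^J\lesssim\ell^m$. Consequently,
$$\|\nabla\Phi_j(w_t)-\nabla\Phi_j(w_{t_j})\|\lesssim\ell^{m+1}\eta.$$
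For $j=0$ this difference vanishes. Summing over levels, the error $\zeta_t=g_t-\nabla F_*(w_t)$ satisfies
$$\mathbb E\|\zeta_t\|\lesssim\ell^{m+2}\eta.\tag{6}$$

**Descent.** Put $s_t=w_{t+1}-w_t$. The point $w_t$ lies in $\mathcal W$ and in the interior of the ball in Step 3, so the normal cones of the two constraints add. Thus there is a vector $\nu_t$ with
$$-g_t-\nu_t\in N_{\mathcal W}(w_{t+1}),\qquad\langle\nu_t,s_t\rangle=\eta\|\nu_t\|.$$
It follows that $\langle g_t,s_t\rangle\le-\eta\|\nu_t\|$.

By Lemma 1, $F_*$ is $L_*$-smooth with $L_*\lesssim\ell$. Therefore
$$F_*(w_{t+1})\le F_*(w_t)-\eta\|\nu_t\|+\eta\|\zeta_t\|+L_*\eta^2/2.$$
The residual $\operatorname{res}_*$ of $F_*$ satisfies $\operatorname{res}_*(w_{t+1})\le\|\nu_t\|+\|\zeta_t\|+L_*\eta$. Combining these inequalities and averaging over $t$,
$$\mathbb E\operatorname{res}_*(\hat w)\le\frac{\sup F_*-\inf F_*}{\eta T}+2\max_t\mathbb E\|\zeta_t\|+\frac32L_*\eta.\tag{7}$$

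By (2), the oscillation of $F_*$ is at most $\tau_\infty\log B_J+2(1-p)\lesssim\ell\Delta$. For large $C_2$ and $C_3$, (6) and (7) give $\mathbb E\operatorname{res}_*(\hat w)\le\epsilon/2$. With (5), this proves the accuracy claim.

**Sample count.** Between restarts, level $j$ uses at most $2B_j$ samples every $2^j$ steps. All levels together use $\tilde O(bT)$ such samples.

There are at most $1+T/R$ restarts, each using $\tilde O(B_J+\epsilon^{-2})$ samples. We have $B_J/R\le b$ and $\epsilon^{-2}/R\le b$, so all restarts after the first cost $\tilde O(bT)$. For the first, $\Delta\ge\bar\tau$ gives
$$b\Delta\epsilon^{-2}\ge\bar\tau^{(3-m)/2}\epsilon^{-2}\ge\max\{\epsilon^{-2},\ \bar\tau^{1-m/2}/\epsilon\}.$$
The total is $\tilde O(b\Delta\epsilon^{-2})$, which is (3). ∎

**Proof of Corollary 1.** For $n\ge2B_*$, part (i) follows from Theorem 1. Otherwise, run Step 3 with exact gradients of $F$. By (4), $F$ is $(16+16/\tau_0)$-smooth, and its oscillation in $w$ is at most 4. Applying (7) to $F$, with $\eta$ a small multiple of $\tau_0\epsilon$, shows that $O(\tau_0^{-1}\epsilon^{-2})$ passes suffice. Each pass costs $n<2B_*$ queries, which proves (i).

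Let $\mathrm{KL}_i$ be the divergence of anchor $i$'s softmax distribution from the base distribution of its negatives. Differentiating (1) gives
$$\partial F/\partial\tau_i=(\rho-\mathrm{KL}_i)/n.$$
For $\rho=0$ this is nonpositive, so the residual vanishes at the upper endpoint. This proves (ii). Every atom of the base distribution has mass $\gtrsim1/n$, so $0\le\mathrm{KL}_i\le\log n+C$. This proves (iii). ∎

### A.4 Proof of Technical Lemmas

**Proof of Lemma 1.** Fix an anchor with temperature $\tau$ and at most $B-1$ negatives. Write
$$S=\sum_cK_c,\qquad\psi=\tau\log(1+S),\qquad\pi_c=\frac{K_c}{1+S}.$$
Give the remaining mass $1/(1+S)$ to a dummy negative with $h\equiv0$. Then
$$\theta:=\nabla\psi=\mathbb E_\pi\nabla h,\qquad\nabla^2\psi=\mathbb E_\pi\nabla^2h+\tau^{-1}\operatorname{Cov}_\pi(\nabla h).\tag{8}$$
The entropy of $\pi$ equals $\mathbb E_\pi D^2/(2\tau)+\log(1+S)$ and is at most $\log B$. By (4),
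$$\|\theta\|^2\le\mathbb E_\pi\|\nabla h\|^2\le8\tau\log B.\tag{9}$$
Hence $\|\nabla^2\psi\|\le8\Lambda_B$. Averaging over anchors and adding the positive terms proves the lemma. ∎

**Proof of Lemma 2.** Condition on sample $c$ and on the users, but not the masks, of the other samples. Partition $\mathbb R^m$ into at most $5^m$ cones with apex $y_c$ and angular diameter at most $60^\circ$. This is possible because the unit sphere has a $1/2$-net of that size.

Within each cone, order the anchors by their distance from $y_c$. If $a'$ precedes $a$, the law of cosines gives $\|x_a-x_{a'}\|\le\|x_a-y_c\|$. If $a'$ is also unmasked, then $K_{aa'}\ge K_{ac}$, whatever the value of $\tau_a$.

The $j$-th anchor in a cone therefore satisfies $\pi_{ac}\le1/(1+X)$, where $X\sim\operatorname{Bin}(j-1,p)$. Moreover,
$$\mathbb E\frac1{(1+X)^2}\le\mathbb E\frac2{(X+1)(X+2)}\le\frac2{p^2j(j+1)}.$$
By Minkowski's inequality, the $L^2$ norm of $\sum_a\pi_{ac}$ is at most $5^m\sqrt2\,\Lambda_B/p$. ∎

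**Proof of Lemma 3.** Delete negative $c$ from one anchor's sum, and mark the resulting quantities with primes. Since $\pi=(1-\pi_c)\pi'+\pi_c\delta_c$,
$$\theta-\theta'=\pi_c(\nabla h_c-\theta'),\tag{10}$$
$$\operatorname{Cov}_\pi=(1-\pi_c)\operatorname{Cov}_{\pi'}+\pi_c(1-\pi_c)(\nabla h_c-\theta')^{\otimes2}.$$
Thus $\|\theta-\theta'\|\le8\pi_c$. By (8) and (9),
$$\|\nabla^2\psi-\nabla^2\psi'\|\lesssim\pi_c(\Lambda_B+z),\qquad z=D_c^2/(2\tau).$$
If $z>2\Lambda_B$, then $\pi_cz\le ze^{-z}\le1/B$. In all cases, therefore,
$$\|\nabla^2\psi-\nabla^2\psi'\|\lesssim\Lambda_B\pi_c+1/B.$$

Now delete sample $c$ from (2), both as an anchor and as a negative, keeping the factor $1/B$. The gradient changes by $O\big((1+\sum_a\pi_{ac})/B\big)$. The Hessian changes by at most $O(\Lambda_B)$ times that quantity. Efron–Stein and Lemma 2 give
$$\operatorname{Var}\nabla f_B\lesssim\Lambda_B^2/B,\qquad\operatorname{Var}(\nabla^2f_B\,\xi)\lesssim\Lambda_B^4\|\xi\|^2/B$$
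for every fixed vector $\xi$. Integrating the second bound along the segment from $w'$ to $w$ completes the proof. ∎

The last two lemmas use two further estimates.

**Mean weights.** Fix the anchor's user $i$ and write $\tau=\tau_i$. Its $B-1$ negatives are independent copies of a sample $\omega$. Put $z_i=\mathbb EK(\omega)$ and $\lambda_i=(B-1)z_i$, and let $S'$ be a sum of $B-2$ independent copies of $K$. For any function $\chi$ of a sample,
$$\mathbb E\sum_c\pi_c\chi(\omega_c)=\mathbb E[K\gamma\chi],\qquad\gamma(\omega)=\mathbb E_{S'}\frac{B-1}{1+K(\omega)+S'}.\tag{11}$$
Since $K\le1$, symmetry gives
$$\lambda_i\,\mathbb E\frac1{1+S'}\le(B-1)\,\mathbb E\frac K{K+S'}=1.$$
Together with Jensen's inequality, this yields
$$\frac1{2+\lambda_i}\le\frac{\gamma}{B-1}\le\mathbb E\frac1{1+S'}\le\min\{1,1/\lambda_i\}.\tag{12}$$

**Covering.** Let $M_i(s)=\frac1n\#\{k\ne i:\|x_k-x_i\|\le s\}$. For $0<s\le2$, partition the sphere into $O(s^{1-m})$ cells of diameter at most $s$. A user in a cell containing $n'$ users satisfies
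$$1+BM_i(s)\ge1+B(n'-1)/n\ge Bn'/n,$$
provided $B\le n$. Summing cell by cell gives
$$\frac1n\sum_i\frac1{1+BM_i(s)}\lesssim\min\{1,\ s^{1-m}/B\}.\tag{13}$$

**Proof of Lemma 4.** The positive terms have the correct expectation, so only the denominators matter. Let $k$ denote the user in $\omega$, and put
$$z_i^-=\mathbb E[K\mathbf 1_{k\ne i}],\qquad\lambda_i^-=(B-1)z_i^-.$$
Let $P_i$ have density $K\mathbf 1_{k\ne i}/z_i^-$. The true gradient of anchor $i$'s denominator term is $\mathbb E_{P_i}\nabla h$.

Since $B\le n$, we have $\lambda_i^-\le\lambda_i\le\lambda_i^-+1$. By (12),
$$\frac{\lambda_i^-}{\lambda_i^-+3}\le z_i^-\gamma\le1.$$
In (11) with $\chi=\nabla h$, the event $k=i$ contributes at most $2\sqrt\tau\min\{1,1/\lambda_i\}$ in norm, because $K\|\nabla h\|\le2\sqrt\tau$. Hence
$$\beta_i:=\|\mathbb E\theta-\mathbb E_{P_i}\nabla h\|\lesssim\frac{\sqrt\tau+\mathbb E_{P_i}D}{1+\lambda_i^-}.$$

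Assumption 1 gives $z_i^-\ge p\,e^{-s^2/(2\tau)}M_i(s)$ for every $s\ge0$. In particular, $\lambda_i^-\gtrsim BM_i(\sqrt\tau)$.

Let $r_i\le2$ be the smallest radius with $M_i(r_i)\ge1/B$. Nonnegativity of relative entropy gives
$$\mathbb E_{P_i}D^2\le2\tau\log(1/z_i^-)\le r_i^2+2\tau\log(B/p).$$
Therefore
$$\beta_i\lesssim\sqrt{\Lambda_B}\,\frac{\sqrt\tau+r_i}{1+BM_i(\sqrt\tau)}\lesssim\sqrt{\Lambda_B}\sup_{\sqrt{\tau_0}\le s\le2}\frac s{1+BM_i(s)}.$$
For the last inequality, take $s=\sqrt\tau$ if $r_i\le\sqrt\tau$. Otherwise let $s\uparrow r_i$, where $BM_i(s)<1$.

The final expression no longer depends on $\tau_i$. Bound the supremum by twice the sum of its values at $s_j=2^j\sqrt{\tau_0}\le2$. Averaging over $i$ and using (13),
$$\frac1n\sum_i\beta_i\lesssim\sqrt{\Lambda_B}\sum_js_j\min\{1,s_j^{1-m}/B\}.$$
Since $m\ge3$, the terms decay geometrically on both sides of $s=B^{-1/(m-1)}$. The sum is thus $O(B^{-1/(m-1)})$. It is also at most $\sum_js_j^{2-m}/B\lesssim\tau_0^{1-m/2}/B$. ∎

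**Proof of Lemma 5.** Let $P_i^\circ$ have density $K/z_i$, and define
$$H_i=\mathbb E_{P_i^\circ}\nabla^2h+\tau^{-1}\operatorname{Cov}_{P_i^\circ}(\nabla h).$$
This matrix does not depend on $B$.

Suppose first that $\lambda_i\ge1$. Then
$$\mathbb E_{P_i^\circ}\|\nabla h\|^2\le8\tau\log(1/z_i)\le8\tau\log B,$$
and (12) gives $|z_i\gamma-1|\le2/\lambda_i$. By (11), each of
$$\mathbb E\,\mathbb E_\pi\nabla^2h,\qquad\tau^{-1}\mathbb E\,\mathbb E_\pi(\nabla h)^{\otimes2},\qquad\tau^{-1}(\mathbb E\theta)^{\otimes2}$$
is within $O(\Lambda_B/\lambda_i)$ of its counterpart under $P_i^\circ$.

To compare (8) with $H_i$, it remains to bound $\tau^{-1}\operatorname{Var}\theta$. Use Efron–Stein, (9), (10), (12) and $K\|\nabla h\|^2\lesssim\tau$:
$$\operatorname{Var}\theta\le\mathbb E\sum_c\frac{\pi_cK_c}{1+S}\|\nabla h_c-\theta'_c\|^2\lesssim\tau\Lambda_B\,\mathbb E\frac1{1+S}\le\frac{\tau\Lambda_B}{\lambda_i}.$$
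Thus $\|\mathbb E\nabla^2\psi-H_i\|\lesssim\Lambda_B/\lambda_i$. The same bound holds for batch size $2B$.

If instead $\lambda_i<1$, both mean Hessians are $O(\Lambda_B)$ by the proof of Lemma 1. In either case, their difference is $O(\Lambda_B\min\{1,1/\lambda_i\})$. Since $\tau_i\ge\tau_0$, we have $\lambda_i\gtrsim BM_i(\sqrt{\tau_0})$. Averaging with (13) proves the lemma. ∎

## B PROOFS OF THE LOWER BOUNDS

### B.1 Proof of Theorem 2

We hide one sign in many small clusters of users, so that an incompletely observed cluster reveals nothing about it. In this proof, constants depend on $m$ and $\delta$, and $c$ is chosen last.

**Construction.** Set
$$q=\lceil1/\delta\rceil,\qquad\kappa=\frac{2^{-q}}{8(q+1)^2},\qquad\alpha=\frac{8\epsilon}{\kappa\sqrt\tau},\qquad s=\sqrt{2(m+3)\tau\log(1/\epsilon)}.$$
For small $c$, we have $\alpha\le1/2$. Choose points $o_0,\dots,o_N$ on the sphere at mutual distance at least $3s$, with
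$$N\asymp\big(\tau\log(1/\epsilon)\big)^{-(m-1)/2}.$$
By decreasing $c$, we can make $N$ as large as needed. For $g\in[N]$, fix a unit vector $e_g\perp o_g$. Let $\mathcal W=[-a\sqrt\tau,a\sqrt\tau]$, where $a=\kappa/56$.

Draw a uniform sign $u$. Independently for each $g\in[N]$, draw a uniform sign $\sigma_g$. Then draw $q$ uniform bits, conditioned on their sum $k_g$ satisfying $(-1)^{k_g}=u\sigma_g$.

Each user independently receives type $(g,j)$, for $g\in[N]$ and $0\le j\le q$, with probability $\mu=\alpha/(N(q+1))$ per type. With the remaining probability $1-\alpha$, the user is idle. The representations are as follows.

- Idle users stay at $o_0$.
- For $j\ge1$, type $(g,j)$ stays at $o_g$ if the $j$-th bit of group $g$ is 1, and at $o_0$ otherwise.
- Type $(g,0)$ is at $\cos\vartheta_g\,o_g+\sin\vartheta_g\,e_g$, where $\vartheta_g=\sqrt\tau+\sigma_gw$.

Taking $\tilde x_i=x_i$, Assumptions 1 and 2 hold.

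**The gradient has sign $u$.** First let $n\to\infty$, so that every type has its expected mass. Different clusters are at distance at least $s$, so kernels between them are at most $\epsilon^{m+3}$. An anchor outside $o_0$ has denominator at least $\mu$, and an anchor at $o_0$ has denominator at least $1/2$. Ignoring interactions between clusters therefore changes $F'$ by $O(N\epsilon^{m+3})=O(\epsilon^4)$.

Put $K_g=e^{(\cos\vartheta_g-1)/\tau}$. Up to a constant, cluster $g$ then contributes
$$\mu\tau\big[\log(1+k_gK_g)+k_g\log(k_g+K_g)\big].$$
The resulting derivative is
$$I(w)=-\mu\sum_g\sigma_g\sin\vartheta_g\;A(k_g,K_g),$$
where
$$A(k,K)=1+K-\frac1{1+kK}-\frac{K^2}{k+K}\in[0,2].$$

Given $u$, each $k_g$ is $\operatorname{Bin}(q,1/2)$, and $\sigma_g=u(-1)^{k_g}$. At $w=0$, all $K_g$ equal some $K\in[e^{-1/2},1]$. Using $1/(k+x)=\int_0^1t^{k+x-1}dt$,
$$-\mathbb E\big[(-1)^kA(k,K)\big]=2^{-q}\int_0^1\Big(\frac{t^{1/K-1}}K+K^2t^{K-1}\Big)(1-t)^q\,dt\ge\frac{2^{-q}}{4(q+1)}.$$
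Since $\sin\sqrt\tau\ge\sqrt\tau/2$, it follows that
$$\mathbb E[uI(0)\mid u]\ge\kappa\alpha\sqrt\tau=8\epsilon.$$

Four errors separate this mean from $uF'(w)$, and each can be made at most $\epsilon$.

1. Given $u$, the variance of $I(0)$ is at most $4\alpha^2\tau/N$. For large $N$, its deviation is at most $\epsilon$ with probability at least $0.99$.
2. We have $0\le K\partial_KA\le2$ and $\vartheta_g\le\frac32\sqrt\tau$, so $|I'|\le7\alpha$. Hence $|I(w)-I(0)|\le7\alpha a\sqrt\tau=\epsilon$.
3. The error $O(\epsilon^4)$ from interactions between clusters is at most $\epsilon$ for small $c$.
4. The derivative is continuous in $w$, the empirical type frequencies and $1/n$, near the limiting frequencies. For large $n$, it is uniformly within $\epsilon$ of its limit with probability at least $0.99$.

With probability at least $0.98$, therefore, $uF'(w)\ge4\epsilon$ throughout $\mathcal W$. On this event, every point other than $-ua\sqrt\tau$ has residual at least $4\epsilon$.

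**The sign is hidden.** Give the algorithm all the $\sigma_g$. On each query, also reveal the user's type and its bit, if it has one. This information determines the answer to the query.

However users are selected, the types of newly queried users are independent draws. Among $Q$ draws, the probability that all $q$ bit types of some group appear is at most $N(Q\mu)^q$. This is at most $1/10$ whenever $Q\alpha\le N^{1-1/q}/10$. The budget in the theorem satisfies this condition for small $c$.

If no group is complete, the revealed bits are independent and uniform under either value of $u$. The algorithm therefore outputs the correct endpoint with probability at most $0.6$. Its expected residual is at least $4\epsilon(0.4-0.02)>\epsilon$, and averaging yields a fixed hard instance. ∎

### B.2 Proof of Proposition 1

Let $\mathcal W=[-1/2,1/2]$ and $x_i=(1,0,0)$ for all $i$. Choose a uniform user $k^*$ and a uniform sign $u$. Set
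$$\tilde x_{k^*}=(\sin uw,\cos uw,0),\qquad\tilde x_k=(-1,0,0)\quad(k\ne k^*).$$

Since $e^{1/(2\tau)}\ge n$, every anchor other than $k^*$ places weight at least $1/2$ on $k^*$. Hence
$$uF'(w)\ge\cos w\,\Big(\frac{n-1}{2n}-\frac1n\Big)\ge\frac14.$$
Every point except $-u/2$ thus has residual at least $1/4$.

With at most $n/4$ queries, the algorithm misses $k^*$ with probability at least $3/4$. In that case its output is independent of $u$, and differs from $-u/2$ with probability at least $1/2$. The expected residual is at least $\frac34\cdot\frac12\cdot\frac14=\frac3{32}$. ∎
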